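\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Modulo Sampling of FRI Signals With the Optimal $2L+1$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Folding a signal before sampling lets an analog-to-digital converter accept amplitudes far beyond its range. We ask how many noiseless folded samples determine every finite-rate-of-innovation (FRI) signal made of $L$ copies of a known time-limited pulse, with arbitrary real amplitudes and arbitrary delays in a known interval. For this class, the cyclotomic argument of Mulleti and Eldar uses a prime number of samples that is at least $4L+3$. We prove that the answer is $2L+1$. It is attained by one uniform sampler and an explicit, compactly supported, damped sum-of-sincs (SoS) kernel, and no linear front end succeeds with $2L$ samples. Without damping, the minimum is $2L+2$. For the standard SoS kernel, sampled without aliasing and under the usual nonvanishing condition on the pulse spectrum, it is $4L+1$. For that kernel, with an odd number of samples per period and generic coefficients, we replace primality by a necessary and sufficient condition. Finally, for a fixed number of samples, one member of the damped family attains the best possible exponent in the tradeoff between noise and dynamic range.
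\end{abstract}

\section{Introduction}
A stream of $L$ delayed and scaled copies of a known pulse has $2L$ degrees of freedom. Such finite-rate-of-innovation (FRI) signals model the echoes in radar and ultrasound. After suitable filtering, about $2L$ samples determine them \cite{vetterli}, and the filter can be a compactly supported sum-of-sincs (SoS) kernel \cite{tur}.

Echo amplitudes may exceed the range of the analog-to-digital converter. Modulo sampling avoids clipping by folding the filtered signal into that range \cite{bkr}. Each sample then carries an unknown integer number of folds, and the question is how many additional samples this costs. The first guarantee for FRI signals used a number of samples that grows with the dynamic range \cite{bkr_sparse}.

Mulleti and Eldar \cite[Theorems 2 and 3]{me} gave an identifiability argument that is independent of the dynamic range. An SoS kernel of order $K$ produces a trigonometric polynomial. They showed that $N=2K'+1$ modulo samples over one period determine this polynomial up to a constant if $K'>K$ and $N$ is prime. To remove the constant they assumed positive amplitudes, delays on a grid, or $K\ge 2L$. For unrestricted signals the argument thus uses a prime number $N\ge 4L+3$ of samples.

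Zhang et al.\ \cite{zhang} later characterized all $N$ for which the polynomial is determined up to a constant. Their route still needs $N>2K+1$, and hence more than $4L+1$ samples for unrestricted FRI signals. Other guarantees depend on the number of folds \cite{bhandari} or on an amplitude bound \cite{gb25}, or use two modulo channels \cite{gb23}. For the related problem of $L$ frequencies, a multichannel scheme uses $6L+4$ samples \cite{gzb}.

Sharp counts are known in finite dimensions. Prasanna, Sriram and Murthy \cite{psm} proved that $2s+1$ modulo measurements are necessary for $s$-sparse vectors, and that $2s+1$ random ones suffice. Guo and Xia \cite{gx} showed that one extra channel suffices for a vector in a bounded region. The random construction relies on there being finitely many supports. It does not extend to continuous delays: we will see that $N\le 4L$ linearly independent analytic measurement functions always fail.

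These works leave three questions.
\begin{itemize}
\item Can unrestricted signals be identified without doubling the number of samples?
\item What is the exact minimum, and how does it depend on the kernel?
\item Are primality and $K'>K$ needed for FRI signals?
\end{itemize}

We answer them as follows. Except in the last item, the samples are noiseless and no amplitude bound is assumed.
\begin{itemize}
\item For every pulse and every sampling interval, a damped SoS kernel identifies all signals from $2L+1$ uniform samples. No linear front end does so with $2L$ samples, even for positive amplitudes (Theorem~\ref{thm:main}). We characterize the continuous front ends that attain the minimum (Theorem~\ref{thm:rigid}).
\item The minimum over undamped kernels is $2L+2$ (Theorem~\ref{thm:undamped}).
\item The standard SoS kernel, sampled without aliasing, needs at least $4L+1$ samples (Theorem~\ref{thm:lower}). If the pulse spectrum does not vanish at its harmonics and its coefficients are generic, then $2K'+1$ samples over one period suffice exactly when $K\ge 2L$ and $K'\ge 2L$ (Theorem~\ref{thm:odd}).
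\item With $N$ samples, one damped kernel tolerates noise that decays as the dynamic range to the power $-2L/(N-2L)$, and this exponent is optimal (Theorem~\ref{thm:noise}).
\end{itemize}

The use of irreducible polynomials for unfolding comes from \cite{me}, and that of rational independence from \cite{psm}. Kernels built from general complex exponentials are familiar in linear FRI sampling \cite{dvb,ubd}. We choose the exponents so that $x^N-1$, which always factors, is replaced by a polynomial such as $x^N+2$, which never does. The same choice removes the unknown constant.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:linear} treats sampling without folding. Section~\ref{sec:ident} contains the identifiability theorems. Recovery and noise are discussed in Section~\ref{sec:noise}, and Section~\ref{sec:compare} compares the guarantees.

We write $\mathcal{M}_\lambda(x)=(x+\lambda)\bmod 2\lambda-\lambda$ for $\lambda>0$, applied entrywise to vectors. All measures are real and have finitely many atoms. A vector is rational if all its entries are.

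\section{Problem Statement}
\label{sec:problem}
The signals have the form
\begin{equation}
f(t)=\sum_{\ell=1}^L a_\ell\,h(t-t_\ell)
\end{equation}
and satisfy the following assumptions.
\begin{enumerate}
\item[A1] The pulse $h$ is known, real, nonzero and supported in $[0,T_h]$. It is integrable or a Dirac impulse.
\item[A2] The integer $L\ge1$ is known. The amplitudes are arbitrary real numbers, possibly zero.
\item[A3] The delays lie in a known interval $(0,T_d]$.
\end{enumerate}
We call these the \emph{signed} signals, and those with all $a_\ell\ge0$ the \emph{positive} signals. The transform $H(s)=\int h(t)e^{-st}\,\mathrm{d}t$ is entire and not identically zero. Hence $f$ and the measure $\mu=\sum_\ell a_\ell\delta_{t_\ell}$ determine each other.

A \emph{linear front end} with $N$ samples is any fixed map $\gamma:(0,T_d]\to\R^N$, where $\gamma(t)$ is the response to a unit pulse at delay $t$. The true and the folded samples are
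\begin{equation}
\mathbf{y}=\Gamma\mu=\sum_\ell a_\ell\,\gamma(t_\ell),\qquad
\mathbf{y}_\lambda=\mathcal{M}_\lambda(\mathbf{y}).
\end{equation}
This model covers all kernels, nonuniform sampling and multiple channels. The front end \emph{identifies} a class of signals if $\mu\mapsto\mathbf{y}_\lambda$ is injective on that class. We seek the smallest such $N$. Throughout, $V\subset\R^N$ is the span of the vectors $\gamma(t)$.

\section{FRI Sampling Without Modulo}
\label{sec:linear}
\subsection{Sampling Kernels}
Consider a real kernel
\begin{equation}
g(t)=\mathbf{1}_{[0,T_g]}(t)\sum_{k\in\K}c_k e^{s_kt},
\label{eq:kernel}
\end{equation}
where $\K$ is finite, the $s_k$ are distinct, and the set of pairs $(s_k,c_k)$ is closed under conjugation. For $t\in[T_h+T_d,T_g]$ the window does not truncate the convolution, so
\[
(f*g)(t)=\sum_{k\in\K}c_kH(s_k)\hat\mu[k]e^{s_kt},\quad
\hat\mu[k]=\sum_\ell a_\ell e^{-s_kt_\ell}.
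\]
Let $T_g\ge T_h+T_d+NT_s$ and $n_0=\lceil (T_h+T_d)/T_s\rceil$. We always sample at the times $(n_0+n)T_s$, $0\le n<N$, which gives
\begin{equation}
y[n]=\sum_{k\in\K}b_k\,\hat\mu[k]\,z_k^n
\label{eq:samples}
\end{equation}
with $z_k=e^{s_kT_s}$ and $b_k=c_kH(s_k)z_k^{n_0}$.

Put $Z=\{z_k:b_k\ne0\}$ and $A(z)=\prod_{\zeta\in Z}(z-\zeta)$, a real polynomial. The functions $e^{-s_kt}$ are linearly independent. Therefore a real vector $\mathbf{w}$ is orthogonal to $V$ if and only if $A(z)$ divides $\sum_n w_nz^n$. In particular,
\begin{equation}
\dim V=\min(N,|Z|).
\label{eq:dim}
\end{equation}

We distinguish three families of kernels.
\begin{itemize}
\item A kernel is \emph{undamped} if every $s_k$ is purely imaginary.
\item The \emph{standard SoS kernel} \cite{tur,me} is the undamped kernel with $\K=\{-K,\dots,K\}$ and $s_k=\jj2\pi k/T_d$.
\item The \emph{damped SoS kernel} has $c_k=1$ and
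\begin{equation}
s_k=-\sigma+\jj k\omega_0,\quad
k\in\{\pm\tfrac12,\pm\tfrac32,\dots,\pm(L-\tfrac12)\},
\label{eq:damped}
\end{equation}
where $\sigma>0$ and $0<\omega_0\le2\pi/T_d$.
\end{itemize}
A kernel is \emph{admissible} if $H(s_k)\ne0$ for all $k\in\K$. For any pulse and any $\omega_0$, a bounded interval contains only finitely many $\sigma$ for which \eqref{eq:damped} is not admissible, because $H$ is entire.

\subsection{Fourier-Domain Uniqueness}
We use two classical facts. First, let $s_k=-\sigma+\jj k\omega_0$ with $\sigma\ge0$ and $0<\omega_0\le2\pi/T_d$. Distinct delays give distinct numbers $e^{-\jj\omega_0t_\ell}$, so the Vandermonde determinant yields the following.
\begin{enumerate}
\item[F1] If $\nu$ has at most $m$ atoms and $\hat\nu[k]=0$ for $m$ consecutive indices $k$, then $\nu=0$.
\end{enumerate}
The second is Carath\'eodory's theorem \cite[Ch.~4]{gs}, for $s_k=\jj2\pi k/T_d$.
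\begin{enumerate}
\item[F2] For each $\mathbf{x}\in\C^m$ there is exactly one nonnegative measure $\nu_{\mathbf{x}}$ with at most $m$ atoms such that $\hat\nu_{\mathbf{x}}[k]=x_k$ for $1\le k\le m$.
\end{enumerate}

\section{Identifiability With Modulo}
\label{sec:ident}
We first describe the obstructions to identifiability, and then treat the three kernel families in turn.

\subsection{Ambiguities Under the Modulo Operation}
Call a measure \emph{balanced} if it has at most $L$ positive and at most $L$ negative atoms.

\begin{lemma}
\label{lem:crit}
A front end fails to identify the signed signals if and only if $\Gamma\nu$ is rational for some nonzero $\nu$ with at most $2L$ atoms. It fails to identify the positive signals if and only if this holds for some nonzero balanced $\nu$.
\end{lemma}
\begin{proof}
Two signals have the same folded samples exactly when $\Gamma(\mu-\mu')\in2\lambda\Z^N$. The differences of signed signals are the measures with at most $2L$ atoms, and the differences of positive signals are the balanced measures. Both sets are closed under scaling, so $2\lambda\Z^N$ can be replaced by $\Q^N$.
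\end{proof}

Thus identifiability depends neither on $\lambda$ nor on the overall gain of the kernel.

\begin{lemma}
\label{lem:obs}
A front end fails to identify the positive signals in each of the following cases.
\begin{enumerate}
\item[(a)] $\dim V<2L$.
\item[(b)] $\dim V=2L$ and $V$ contains a nonzero rational vector.
\item[(c)] $V=\R^N$, $N\le4L$, and $\gamma$ extends to a real analytic map on $\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a) let $U=\{0\}$, and in case (b) let $U$ be the line through the rational vector. Then $\dim(V/U)\le2L-1$. Fix $2L+1$ distinct delays. The measures on these delays with $\Gamma\nu\in U$ contain a plane.

On the unit circle of this plane, consider the measures with at least $L+1$ positive atoms and those with at least $L+1$ negative atoms. These two sets are open and disjoint, and negation exchanges them. Since the circle is connected, they do not cover it. A point outside both is a nonzero balanced measure, and a nonzero multiple of it has a rational image.

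In case (c), let $W_0=\{\mathbf{w}^{\mathrm T}\gamma:\mathbf{w}\in\R^N\}$, a space of analytic functions of dimension $N$. We choose distinct $t_1,\dots,t_{2L}\in(0,T_d)$ in turn, and let $W_i$ consist of the functions in $W_0$ that vanish together with their first derivative at $t_1,\dots,t_i$. If $\dim W_i\ge2$, two independent members have a Wronskian that is not identically zero. Choosing $t_{i+1}$ where it is nonzero lowers the dimension by two. If $\dim W_i=1$, choose $t_{i+1}$ where a generator is nonzero. Hence $W_{2L}=\{0\}$, which means that the vectors $\gamma(t_i)$ and $\gamma'(t_i)$ span $\R^N$.

The map $(\mathbf{a},\mathbf{t})\mapsto\sum_i a_i\gamma(t_i)$ is therefore a submersion at these delays, with $L$ amplitudes equal to $1$ and $L$ equal to $-1$. The nearby measures are nonzero and balanced. Their images cover an open set, which contains a rational vector.
\end{proof}

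\subsection{Uniqueness With the Damped SoS Kernel}
By Lemma~\ref{lem:obs}(c), an analytic front end with at most $4L$ samples can succeed only if its samples obey a fixed linear relation. The damped kernel provides a relation that no nonzero rational vector obeys.

\begin{theorem}[Optimal Modulo Sampling of FRI Signals]
\label{thm:main}
Assume A1--A3.
\begin{enumerate}
\item No linear front end with $N\le2L$ identifies the positive signals, even if the delays are confined to a given set of $2L+1$ points.
\item An admissible damped SoS kernel identifies the signed signals in each of the following cases.
\begin{enumerate}
\item $N\ge2L+1$ is any integer, $T_s=T_d/N$, $\omega_0=2\pi/T_d$, and $e^{\sigma T_d}=2u/v$ with $u,v$ odd positive integers.
\item $N=2L+1$, the parameters $\sigma$ and $\omega_0$ are fixed, and $T_s$ lies outside a countable set.
\item $N=2L+1$, the parameters $T_s$ and $\omega_0$ are fixed with $\omega_0T_s<\pi/L$, and $\sigma$ lies outside a countable set.
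\end{enumerate}
\end{enumerate}
Consequently, for every pulse and every $T_s>0$, the minimum number of modulo samples is $2L+1$.
\end{theorem}
\begin{proof}
\emph{Necessary Condition:} If $N\le2L$, then either $\dim V<2L$ or $V=\R^{2L}$. Lemma~\ref{lem:obs}(a) or (b) applies, and its proof works with any $2L+1$ delays.

\emph{Sufficient Conditions:} Let $\nu$ have at most $2L$ atoms and let $\mathbf{y}=\Gamma\nu$ be rational. In each case we show that the $2L$ numbers $z_k$ are distinct and that $\mathbf{y}=\mathbf{0}$. Then \eqref{eq:samples} is a Vandermonde system that gives $\hat\nu[k]=0$ for all $k\in\K$. By F1 we have $\nu=0$, and Lemma~\ref{lem:crit} concludes the proof.

For (a), put $\beta=2u/v$. The roots of $x^N+\beta$ are
\[
\xi_k=\beta^{1/N}e^{-\jj2\pi k/N},
\]
where $k$ runs over $\Z+\frac12$ modulo $N$. For $k\in\K$ we have $z_k=1/\xi_k$, and these are distinct. Let $Y(x)=\sum_{n=0}^{N-1}y[n]x^n$. Summing geometric series in \eqref{eq:samples} gives
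\begin{equation}
Y(\xi_k)=\begin{cases}Nb_k\hat\nu[k],&k\in\K,\\
0,&\text{at the other $N-2L$ roots.}\end{cases}
\label{eq:Y}
\end{equation}
So the rational polynomial $Y$ shares a root with $vx^N+2u$. The latter is irreducible over $\Q$ by Eisenstein's criterion at the prime $2$. Since $\deg Y<N$, it follows that $Y=0$.

For (b) and (c), let $e_i$ be the $i$th elementary symmetric polynomial in the $z_k$. By \eqref{eq:samples},
\[
\sum_{i=0}^{2L}(-1)^ie_i\,y[2L-i]=0 .
\]
Thus $\mathbf{y}=\mathbf{0}$ if $e_0,\dots,e_{2L}$ are linearly independent over $\Q$.

In (b), $e_i$ is a nonempty sum of exponentials in $T_s$, each with coefficient one, whose rates all have real part $-i\sigma$. So the $e_i$ are linearly independent entire functions of $T_s$. There are countably many nontrivial rational combinations of them, and each has countably many zeros. The $z_k$ also coincide for only countably many $T_s$.

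In (c), put $\theta=\omega_0T_s<\pi/L$. The $z_k$ are distinct because $(2L-1)\theta<2\pi$. The Gaussian binomial theorem gives
\[
e_i=e^{-i\sigma T_s}\prod_{m=1}^{i}
\frac{\sin((2L+1-m)\theta/2)}{\sin(m\theta/2)},
\]
and every sine here is positive. So the $e_i$ are linearly independent entire functions of $\sigma$, and the same countability argument applies.

The last assertion follows from (c), by taking $\omega_0$ small enough and $\sigma$ admissible.
\end{proof}

The simplest instance of (a) is
\begin{equation}
g(t)=2^{1-t/T_d}\sum_{i=1}^{L}\cos\frac{(2i-1)\pi t}{T_d},
\quad 0\le t\le T_g,
\label{eq:explicit}
\end{equation}
which is always admissible for Dirac impulses. The numbers $2u/v$ are dense in $(0,\infty)$, so (a) is available for every pulse with arbitrarily weak damping. In (c), every rate above the rate of innovation $2L/T_d$ permits $\omega_0=2\pi/T_d$. Lower rates require a longer kernel and a longer observation window.

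The fixed linear relation is forced on every continuous front end that attains the minimum.

\begin{theorem}[Characterization of Optimal Front Ends]
\label{thm:rigid}
Let $N=2L+1$ and let $\gamma$ be continuous. The signed signals are identified if and only if both of the following hold.
\begin{enumerate}
\item The values of $\gamma$ at any $2L$ distinct delays are linearly independent.
\item $\mathbf{w}^{\mathrm T}\gamma(t)=0$ for all $t$, for a vector $\mathbf{w}$ whose entries are linearly independent over $\Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency, and the necessity of the first condition, follow from Lemma~\ref{lem:crit}. Assume identifiability. For $t_1<\dots<t_{2L}$, let $\mathbf{w}(\mathbf{t})$ be the vector of signed maximal minors of $[\gamma(t_1)\cdots\gamma(t_{2L})]$. It is continuous in $\mathbf{t}$, and its orthogonal complement is the span of these columns. That span contains no nonzero rational vector, so the entries of $\mathbf{w}(\mathbf{t})$ are linearly independent over $\Q$.

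For $n\ge1$ the ratio $w_n(\mathbf{t})/w_0(\mathbf{t})$ is therefore continuous and irrational on the connected set of increasing tuples. Hence it is constant. The direction of $\mathbf{w}(\mathbf{t})$ is thus independent of $\mathbf{t}$, which gives the second condition.
\end{proof}

\subsection{Uniqueness With Undamped Kernels}
Without damping, the coefficients of $A$ have a symmetry that costs exactly one sample.

\begin{theorem}[Undamped Kernels]
\label{thm:undamped}
Assume A1--A3.
\begin{enumerate}
\item No undamped kernel identifies the positive signals from $N\le2L+1$ samples.
\item For every $T_s$ and all but countably many $\omega_0\in(0,2\pi/T_d]$, the kernel \eqref{eq:damped} with $\sigma=0$ identifies the signed signals from $2L+2$ samples.
\item For all but countably many $T_s$, an admissible standard SoS kernel with $K=L$, $c_0=0$ and all other $c_k\ne0$ identifies the positive signals from $2L+2$ samples.
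\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessary Condition:} By Theorem~\ref{thm:main} we may take $N=2L+1\le4L$. If $|Z|\ne2L$, apply \eqref{eq:dim} and Lemma~\ref{lem:obs}(a) or (c). If $|Z|=2L$, then $V$ is the hyperplane orthogonal to the coefficient vector of $A$. This polynomial is real and monic with roots on the unit circle, so $A(0)=\pm1$. The integer vector $(1,0,\dots,0,-A(0))$ lies in $V$, and Lemma~\ref{lem:obs}(b) applies.

\emph{Sufficient Conditions:} In part 3 put $\omega_0=2\pi/T_d$ and omit the index $0$. After excluding a countable set, in both parts all $b_k$ are nonzero and $\alpha=e^{\jj\omega_0T_s/2}$ is transcendental. The $2L$ numbers $z_k=\alpha^{2k}$ are then distinct and come in reciprocal pairs. Hence $A(z)=\sum_iA_iz^i$ satisfies $A_i=A_{2L-i}=(-1)^ie_i$.

Each $e_i$ is a Laurent polynomial in $\alpha$ with integer coefficients. Its top exponent is twice the sum of the $i$ largest indices $k$, which increases strictly for $0\le i\le L$. Therefore $A_0,\dots,A_L$ are linearly independent over $\Q$.

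Let $\mathbf{y}\in V$ be rational, with $N=2L+2$. Then $\sum_iA_iy[i]=\sum_iA_iy[i+1]=0$. By independence, for $0\le i\le2L$,
\[
y[i]=-y[2L-i],\qquad y[i+1]=-y[2L+1-i].
\]
These give $y[L]=y[L+1]=0$, and $y[i+2]=y[i]$ for $0\le i<2L$. So $\mathbf{y}=\mathbf{0}$. Two signals with equal folded samples thus have equal true samples, and by \eqref{eq:samples} equal $\hat\mu[k]$ at all $2L$ indices. Part 2 follows from F1 and part 3 from F2.
\end{proof}

\subsection{Uniqueness With the Standard SoS Kernel}
The theorems of \cite{me} use the standard kernel without aliasing, that is, with $T_s\le T_d/(2K+1)$. In this regime no choice of coefficients avoids doubling the number of samples.

The proof uses the Borsuk--Ulam theorem for circle actions \cite{fhr}: if the circle acts diagonally on $\C^m$ and $\C^n$ with nonzero integer weights, and $n<m$, then every continuous equivariant map from the unit sphere of $\C^m$ to $\C^n$ has a zero. The link between such theorems and Carath\'eodory's moment problem is known; see \cite{abf,cdfm}.

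\begin{theorem}[Lower Bound for the Standard Kernel]
\label{thm:lower}
For any $K$, any coefficients $c_k$ (possibly zero) and any $T_s\le T_d/(2K+1)$, the standard SoS kernel does not identify the signed signals from $N\le4L$ samples.
\end{theorem}
\begin{proof}
The $z_k$ are distinct. Let $k_1,\dots,k_n$ be the positive indices with $b_k\ne0$. If $n\ge2L$, then $|Z|\ge4L$, so $V=\R^N$ and Lemma~\ref{lem:obs}(c) applies.

Suppose $n<m=2L$, and regard $(0,T_d]$ as a circle. For a unit vector $\mathbf{x}\in\C^m$ take the nonzero measure $\nu_{\mathbf{x}}$ of F2. The Toeplitz matrix $(\hat\nu_{\mathbf{x}}[i-i'])_{0\le i,i'\le m}$ is positive semidefinite and singular. So the mass $\hat\nu_{\mathbf{x}}[0]$ is minus the least eigenvalue of its off-diagonal part, and is bounded on the sphere. Nonnegative measures with at most $m$ atoms and mass at most a given bound form a weakly compact set. Uniqueness in F2 now shows that $\mathbf{x}\mapsto\nu_{\mathbf{x}}$ is weakly continuous.

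Uniqueness also shows that multiplying each $x_k$ by $e^{\jj k\phi}$ rotates $\nu_{\mathbf{x}}$. Hence
\[
\mathbf{x}\mapsto(\hat\nu_{\mathbf{x}}[k_1],\dots,\hat\nu_{\mathbf{x}}[k_n])
\]
is continuous and equivariant for the weights $1,\dots,m$ and $k_1,\dots,k_n$. It has a zero. There, all samples of $\nu_{\mathbf{x}}$ equal $b_0\hat\nu_{\mathbf{x}}[0]$. A nonzero multiple of $\nu_{\mathbf{x}}$ has rational samples, and Lemma~\ref{lem:crit} applies.
\end{proof}

The next theorem shows that $4L+1$ is attained. It also covers the aliased case $K'<K$.

\begin{theorem}[Odd Number of Samples per Period]
\label{thm:odd}
Consider an admissible standard SoS kernel of order $K$ with all $c_k\ne0$. Let $N=2K'+1$ and $T_s=T_d/N$.
\begin{enumerate}
\item If $\min(K,K')<2L$, the signed signals are not identified.
\item If $\min(K,K')\ge2L$, they are identified for Lebesgue almost every $(c_0,\dots,c_K)\in\R\times\C^K$.
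\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessary Condition:} If $K<2L$, take $K+1$ equal, equally spaced atoms. Then $\hat\nu[k]=0$ for $1\le|k|\le K$. The samples are constant and become rational after scaling. If $K'<2L\le K$, then $Z$ consists of all $N$th roots of unity and $N<4L$, so Lemma~\ref{lem:obs}(c) applies.

\emph{Sufficient Condition:} See the Appendix.
\end{proof}

\section{Recovery and Noise Tolerance}
\label{sec:noise}
\subsection{Unfolding and Signal Reconstruction}
Suppose that \eqref{eq:explicit} is admissible, and take $N=2L+1$ and $T_s=T_d/N$. The one root of $x^N+2$ not indexed by $\K$ is $\xi=-2^{1/N}$. Write $y[n]=y_\lambda[n]+2\lambda m_n$. By \eqref{eq:Y}, the integers $m_n$ satisfy
\[
\sum_{n=0}^{2L}m_n\xi^n=-\frac1{2\lambda}\sum_{n=0}^{2L}y_\lambda[n]\xi^n ,
\]
and irreducibility makes the integer solution unique. Once it is found, $\hat\mu[k]=Y(\xi_k)/(Nb_k)$ gives $2L$ consecutive coefficients, from which the annihilating filter \cite{vetterli} returns the parameters. No unknown constant remains. We make no claim about the complexity of the integer search.

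\subsection{Noise Versus Dynamic Range}
Suppose now that we observe $\mathcal{M}_\lambda(\mathbf{y}+\boldsymbol\epsilon)$, where $\mathbf{y}$ comes from a signed signal, $\|\mathbf{y}\|_\infty\le B$ and $\|\boldsymbol\epsilon\|_\infty\le\eta$. We say that \emph{unfolding is unique} if the observation always determines $\mathbf{y}+\boldsymbol\epsilon$. The next proof uses the classical norm argument of Diophantine approximation \cite{cassels}.

\begin{theorem}[Optimal Noise Exponent]
\label{thm:noise}
Let $M=N-2L\ge1$.
\begin{enumerate}
\item For every linear front end with $N$ samples that identifies the signed signals, there is a constant $C$ such that unfolding is not unique when $B>C\lambda$ and $\eta\ge\lambda(C\lambda/B)^{2L/M}$.
\item For the kernel \eqref{eq:explicit} with $T_s=T_d/N$, unfolding is unique if
\begin{equation}
\Big(\frac{B+\eta}{\lambda}\Big)^{2L}\Big(\frac{\eta}{\lambda}\Big)^{M}<(8N)^{-N/2}.
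\label{eq:margin}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessary Condition:} The values of $\gamma$ at $2L$ fixed distinct delays are independent. After permuting coordinates, their span is $\{(\mathbf{x},\mathbf{R}\mathbf{x})\}$ for a real $M\times2L$ matrix $\mathbf{R}$. For each $X>1$, Dirichlet's theorem \cite[Ch.~I]{cassels} gives integer vectors $\mathbf{x}\ne\mathbf{0}$ and $\mathbf{x}'$ with
\[
\|\mathbf{x}\|_\infty\le X,\qquad
\|\mathbf{x}'-\mathbf{R}\mathbf{x}\|_\infty\le X^{-2L/M}.
\]
Splitting the delays into two groups of $L$ gives $2\lambda(\mathbf{x},\mathbf{R}\mathbf{x})=\mathbf{y}-\mathbf{y}'$ for two signals. Both $\mathbf{y}$ and $\mathbf{y}'$ depend linearly on $\lambda\mathbf{x}$, so they are bounded by $C\lambda X$ for some $C$. Take $\boldsymbol\epsilon=-\boldsymbol\epsilon'=\lambda(\mathbf{0},\mathbf{x}'-\mathbf{R}\mathbf{x})$. The two noisy vectors differ by $2\lambda(\mathbf{x},\mathbf{x}')\ne\mathbf{0}$ and have the same folding. Now put $X=B/(C\lambda)$.

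\emph{Sufficient Condition:} If unfolding is not unique, then
\[
\mathbf{d}=(\mathbf{y}-\mathbf{y}'+\boldsymbol\epsilon-\boldsymbol\epsilon')/(2\lambda)
\]
is a nonzero integer vector for some permitted signals and noises. Put $P=(B+\eta)/\lambda$, $Q=\eta/\lambda$ and $D(x)=\sum_nd_nx^n$. For any vector $\mathbf{v}$, Parseval's identity over the roots of $x^N+2$ gives
\[
\sum_{\xi}\Big|\sum_nv_n\xi^n\Big|^2
=N\sum_n2^{2n/N}|v_n|^2\le4N^2\|\mathbf{v}\|_\infty^2 .
\]
So the sum of $|D(\xi)|^2$ over the $2L$ roots indexed by $\K$ is at most $4N^2P^2$. By \eqref{eq:Y}, only the noise contributes at the other $M$ roots, where the sum is at most $4N^2Q^2$.

The product $\prod_\xi D(\xi)$ is a resultant of integer polynomials, and it is nonzero by irreducibility. The arithmetic--geometric mean inequality therefore gives
\[
1\le\Big(\frac{4N^2P^2}{2L}\Big)^{2L}\Big(\frac{4N^2Q^2}{M}\Big)^{M}
\le(8N)^NP^{4L}Q^{2M}.
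\]
The last step uses $(2L)^{2L}M^M\ge(N/2)^N$, which follows from the convexity of $x\log x$. This contradicts \eqref{eq:margin}.
\end{proof}

The two parts match in the exponent of $B$, though not in the constants. At $N=2L+1$ the tolerable noise is of order $B^{-2L}$, so the minimal count demands high precision from any front end.

\section{A Comparison of Guarantees}
\label{sec:compare}
Table~\ref{tab} collects the exact minima. In the last row the signed entry follows from Theorems~\ref{thm:lower} and~\ref{thm:odd} with $K=K'=2L$, and the positive entry from Theorem~\ref{thm:undamped}.

\begin{table}[!t]
\centering
\caption{Samples needed without an amplitude bound. The standard SoS rows assume admissibility and no aliasing.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Front end & Signed & Positive\\ \hline
\multicolumn{3}{|c|}{Sufficient by the argument of \cite{me}}\\ \hline
Standard SoS & prime $\ge4L+3$ & prime $\ge2L+3$\\ \hline
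\multicolumn{3}{|c|}{Exact minimum, proved here}\\ \hline
Any linear front end & $2L+1$ & $2L+1$\\
Damped SoS & $2L+1$ & $2L+1$\\
Undamped kernel & $2L+2$ & $2L+2$\\
Standard SoS & $4L+1$ & $2L+2$\\ \hline
\end{tabular}
\end{table}

Two points about \cite[Theorem 3]{me} affect the comparison. First, its statement allows $2K+1$ samples, and it includes a bound on the kernel gain in terms of a known maximum amplitude. The algorithm of \cite{me} relies on that bound. The cyclotomic proof does not, but it uses all $2K'+1$ samples of a period, which is the count in Table~\ref{tab}. By Theorem~\ref{thm:undamped}, the count $2K+1$ fails for $K=L$ once the amplitude bound is dropped.

Second, that theorem asserts non-identifiability whenever $K'\le K$. This is true for general trigonometric polynomials. For FRI signals, Theorem~\ref{thm:odd} shows that it is false for almost all coefficients when $2L\le K'\le K$.

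\section{Conclusions}
For noiseless samples of a stream of $L$ pulses, modulo folding costs exactly one sample beyond the $2L$ degrees of freedom. A damped SoS kernel attains this without primality, positivity, a grid or an amplitude bound. Undamped kernels need one more sample, and the standard kernel without aliasing needs $4L+1$. We have not classified the standard kernel for even $N$, nor for aliased sampling with some coefficients equal to zero.

\appendix[Sufficiency in Theorem~\ref{thm:odd}]
We use the following standard facts about semialgebraic sets and maps \cite{vdd}. A map does not increase dimension. If its fibers have dimension at most $e$, the dimension of its domain is at most that of its image plus $e$. A subset of $\R^n$ has measure zero if its dimension is less than $n$, and has nonempty interior otherwise. A map has a semialgebraic right inverse on its image, and a map defined on an open set is $C^1$ on a dense open subset.

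\emph{Step 1: Stratification.}
By admissibility, the map from the $c_k$ to $\mathbf{b}=(b_0,\dots,b_K)$ is a linear isomorphism of $\R\times\C^K$. We work with $\mathbf{b}$, where $b_{-k}=b_k^*$ and all $b_k\ne0$. Represent residues modulo $N$ by $\{-K',\dots,K'\}$, and put $J=\min(K,K')\ge2L$. For $\mathbf{d}\in\Q^N$ let $\hat d[i]=N^{-1}\sum_nd_ne^{-\jj2\pi in/N}$. The equation $\Gamma\nu=\mathbf{d}$ is equivalent to
\begin{equation}
\sum_{|k|\le K,\ k\equiv i}b_k\hat\nu[k]=\hat d[i],\qquad|i|\le K'.
\label{eq:system}
\end{equation}

Parametrize a measure with exactly $m$ atoms, $1\le m\le2L$, by nonzero real $a_\ell$ and distinct $u_\ell$ on the unit circle, so that $\hat\nu[k]=\sum_\ell a_\ell u_\ell^k$. Its \emph{pattern} is the set of residues of those $k\in[-K,K]$ with $\hat\nu[k]\ne0$. A pattern is symmetric, is contained in $[-J,J]$, and is nonempty by F1.

Fix $m$, a pattern $S$ and $\mathbf{d}\in\Q^N$. Let $X$ be the semialgebraic set of parameters with $m$ atoms and pattern $S$. Let $\mathcal{B}$ be the set of $\mathbf{b}$ for which \eqref{eq:system} has a solution in $X$. There are countably many triples $(m,S,\mathbf{d})$. By Lemma~\ref{lem:crit}, it suffices to show that each $\mathcal{B}$ has measure zero.

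Let $E$ be the real vector space of sequences $(x_k)_{|k|\le J}$ that are supported in $S$ and satisfy $x_{-k}=x_k^*$. Its dimension is $|S|$. Define $\Phi:X\to E$ by $\Phi(\nu)=(\hat\nu[k])_{|k|\le J}$. Since $2J+1>2m$, F1 shows that $\Phi$ determines the measure. So $\Phi$ has finite fibers and $\dim X\le|S|$.

\emph{Step 2: The case $\dim X<|S|$.}
Fix a point of $X$. The equations \eqref{eq:system} with $i\in S$ and $i\ge0$ involve disjoint subsets of $b_0,\dots,b_K$. For $i>0$ we have $i\not\equiv-i$, because $N$ is odd. The equation is then a nonzero complex linear condition on independent complex variables, and has real rank two. For $i=0$ it has real rank one. The solutions $\mathbf{b}$ therefore form a set of dimension at most $2K+1-|S|$. Hence
\[
\dim\mathcal{B}\le\dim X+2K+1-|S|<2K+1 ,
\]
and $\mathcal{B}$ has measure zero.

From now on assume $\dim X=|S|$. We show that $\mathcal{B}$ is empty. The image $\Phi(X)$ contains a nonempty open set $O\subset E$ on which $\Phi$ has a $C^1$ right inverse $\mathbf{x}\mapsto\nu^{\mathbf{x}}$. On $O$ the matrix
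\[
\mathbf{T}(\mathbf{x})=(x_{i-i'})_{0\le i,i'\le J}
\]
has rank at most $m\le J$. Its determinant is a polynomial, so it vanishes on $E$ and on the complexification of $E$:
\begin{equation}
\det\mathbf{T}(\mathbf{x})=0\quad\text{for all complex $\mathbf{x}$ supported in $S$.}
\label{eq:det}
\end{equation}
In particular $0\notin S$, since otherwise $\mathbf{T}$ could be the identity.

\emph{Step 3: No residue in $S$ is aliased.}
Let $\kappa=\max S\ge1$. Suppose that some $k$ with $K'<|k|\le K$ has its residue in $S$. No integer strictly between $\kappa$ and $N-\kappa$ has its residue in $S$, so $K\ge N-\kappa$. For $\mathbf{x}\in O$ we then have
\[
\hat\nu^{\mathbf{x}}[k]=\begin{cases}x_k,&|k|\le\kappa,\\0,&\kappa<k<N-\kappa.\end{cases}
\]
Apply the Wirtinger derivative with respect to $x_\kappa^*=x_{-\kappa}$ at a point of $O$. The result is a sequence of the form
\[
v[k]=\sum_{\ell=1}^m(\alpha_\ell+\alpha'_\ell k)u_\ell^k
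\]
with $v[-\kappa]=1$ and $v[k]=0$ for $-\kappa<k<N-\kappa$. It satisfies the recurrence with characteristic polynomial $\prod_\ell(z-u_\ell)^2$, which has order $2m$ and a nonzero constant term. It also has $N-1\ge2m$ consecutive zeros. So it vanishes identically, a contradiction.

\emph{Step 4: The pattern cannot come from a rational vector.}
Suppose that $\mathbf{b}\in\mathcal{B}$, with solution $\nu$. By Step 3, \eqref{eq:system} gives $\hat d[i]=b_i\hat\nu[i]\ne0$ for $i\in S$, and $\hat d[i]=0$ otherwise. The vector $\mathbf{d}$ is rational and cyclotomic polynomials are irreducible. So if $S$ contains one residue of additive order $q$, it contains all of them, as in \cite{me,zhang}. Each such $q$ divides $N$, hence is odd, and $q\ne1$ because $0\notin S$.

If only $q=3$ occurs, then $S=\{\pm N/3\}$ and $\hat\nu[k]=0$ for $|k|<N/3$. These are $2N/3-1\ge(8L-1)/3\ge2L$ consecutive zeros, which contradicts F1.

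Hence some odd $q\ge5$ occurs. With $p=N/q$, the set $S$ contains $\pm p$ and $\pm2p$, and so $J\ge2p$. Take $x_{-p}=-1$, $x_p=x_{2p}=1$, and all other entries zero. Grouping the indices by their residues modulo $p$ makes $\mathbf{T}(\mathbf{x})$ block diagonal, and every block has size at least two. A block has $-1$ on its superdiagonal, $1$ on its first two subdiagonals, and zeros elsewhere. The determinant $\Delta_n$ of a block of size $n$ satisfies
\[
\Delta_n=\Delta_{n-2}+\Delta_{n-3},\qquad
\Delta_0=1,\ \Delta_1=0,\ \Delta_2=1 .
\]
Thus $\Delta_n>0$ for all $n\ge2$, which contradicts \eqref{eq:det}. So $\mathcal{B}$ is empty, and the proof is complete. \hfill$\square$

\end{document}
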